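# Mean-Square Tracking Threshold of MIMO Networked Control Systems with Simple Poles, Memoryless Finite-Range Quantizers and Wideband Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each output of a continuous-time linear plant passes through its own constant gain, memoryless quantizer of range $M_i$, low-pass filter and white Gaussian channel of intensity $\sigma_i^2$. The quantizers are modeled exactly, overload included. For a minimal plant with simple poles and linearly independent outputs, we determine, up to the boundary case, when the mean-square tracking error can be kept finite. For a set $S$ of unstable poles, let $C(S)$ be the sum of $M_i^2/2\sigma_i^2$ over the channels in which their directions have a nonzero entry. The condition is $C(S)>(1+2/|S|)\sum_{j\in S}\operatorname{Re}p_j$ for every nonempty $S$. If one inequality is strictly reversed, the error grows exponentially under every controller, even with arbitrary local encoders and noiseless feedback. If all hold and the bandwidth is unlimited or sufficiently large, a randomized nonlinear controller with unconstrained input keeps the error bounded. Its sensors need no memory, feedback or cooperation. For one-bit quantizers, unlimited bandwidth and no reference or disturbance, we also obtain the exact optimal error exponent.

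## I. INTRODUCTION

Performance limitations of networked control systems (NCSs) describe what no controller can achieve over a given network. For linear schemes with average power constraints, they have been related to unstable poles, non-minimum phase (NMP) zeros and channel allocation [2]–[5]. Chen, Gui, Wu, Liu and Yan [1] study a multi-input multi-output (MIMO) loop in which every output has its own gain, quantizer, bandwidth filter and noise. They show that pole directions interact with channel parameters, and they propose channel allocation as a research direction.

The analysis in [1] assumes that the quantizers never overload. Its communication term can therefore be made arbitrarily small by raising the encoder gains. With Gaussian noise, however, overload cannot be excluded, and an unstable plant amplifies these rare events. One must then ask whether the tracking limitation is finite at all.

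Moment stabilization over noisy channels is governed by anytime reliability [6]. Sahai [7], [8] gave an upper bound on this reliability and attained it using erasure structure or an error-free side channel. Sufficient conditions for scalar plants over binary symmetric channels appear in [9], [10]. Dimension-dependent exponents occur in converses for vector parameter modulation [11] and for random-rate links [12]. Conditions on the modes seen by each sensor are known for noiseless links with designed encoders [13]. These results do not settle the architecture of [1]. There a sensor has no memory, cannot select a mode to describe, and knows nothing about the other sensors.

The contributions of this paper, for plants with simple poles and independent outputs, are as follows.

(i) An explicit exponent $\Gamma$ bounds the error growth from below for all causal controllers and all local encoders. It depends on the poles, the zero pattern of their directions, and the ratios $M_i/\sigma_i$.

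(ii) The memoryless sensors of [1] achieve every exponent above $\Gamma$ when the bandwidth is unlimited or sufficiently large, up to a floor caused by disturbances and quantizer resolution. This is the main result.

(iii) The allocations giving finite error form an explicit polyhedron, up to its boundary. It does not depend on NMP zeros or on the number of quantizer bits.

Several ideas are borrowed. Moving the plant output in order to interrogate a quantizer goes back to Delchamps [14]. Bisection of a posterior, and potentials built from its fractional powers, come from feedback coding [15], [16]. The converse uses Hölder's inequality as in [17], and one decomposition is modeled on Wolff's two-ends reduction [18].

Section II gives preliminaries, and Section III formulates the problem. Section IV proves the results. Section V evaluates two examples, and Section VI concludes.

## II. PRELIMINARIES

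Logarithms are natural, $\operatorname{sgn}0=1$, and $\phi(\rho)=\rho/(1+\rho)$. We write $\mu(v)=\int v\,d\mu$ and $\mathrm{KL}(\mu\|\pi)=\sum\mu\log(\mu/\pi)$, also for unnormalized $\pi$. Under $P_0$, with expectation $E_0$, the process $Y=(Y_1,\dots,Y_m)$ is a standard Brownian motion independent of all other primitive random variables. The letter $c$ denotes positive constants that depend only on the plant and channel parameters, but not on the disturbance level, encoder gains or bandwidth.

**Lemma 1** (Turán–Nazarov [19]). *Let $f(t)=\sum_{j=1}^n\alpha_je^{s_jt}$, and let $\mathcal E$ be a subset of positive measure of a unit interval $\mathcal U$. Then, with an absolute constant $c_0$,*
$$\sup_{\mathcal U}|f|\le e^{\max_j|\operatorname{Re}s_j|}(c_0/|\mathcal E|)^{n-1}\sup_{\mathcal E}|f|.$$

Let $Z$ be a finite set with successively finer partitions $\mathcal F_0,\dots,\mathcal F_{d+1}$, from trivial to discrete, where $d\le n$. Let $\rho_1,\dots,\rho_d\in[0,2]$ and $\rho_{d+1}=0$. Let $\mathcal M$ be a nonempty closed convex set of probability vectors on $Z$. For $\pi>0$ put
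$$\Psi(\pi)=\exp\max_{\mu\in\mathcal M}\Big\{\sum_j\rho_j\,\mathrm{Ent}_\mu(\mathcal F_j\mid\mathcal F_{j-1})-\mathrm{KL}(\mu\|\pi)\Big\},\tag{1}$$
where $\mathrm{Ent}$ is conditional Shannon entropy. With $d=0$ and no constraint, $\Psi(\pi)=\pi(Z)$. For the maximizer $\mu$ define
$$\nabla_jv=E_\mu[v|\mathcal F_j]-E_\mu[v|\mathcal F_{j-1}],\qquad Q(v)=\sum_j\phi(\rho_j)\,\mu\big((\nabla_jv)^2\big).$$
Given finitely many such functionals $\Psi_\alpha$ and a probability vector $w$, define the nonnegative quadratic form
$$\mathcal I(v)=\operatorname{Var}_w\big(\mu_\alpha(v)\big)+\sum_\alpha w_\alpha Q_\alpha(v)\le\|v\|_\infty^2.$$

**Lemma 2.** *(a) For every function $\zeta$,*
$$\mu(\zeta)\le\log\frac{\Psi(\pi e^\zeta)}{\Psi(\pi)}\le\log\mu(e^\zeta).$$

*(b) Let $C_i>0$, let $v_{it}$ be deterministic $\pm1$-valued functions, and let $\mathcal T$ be a set of times of measure at most $h\le1$. For $\zeta=\sum_i\int_{\mathcal T}(\sqrt{2C_i}\,v_{it}\,dY_i-C_i\,dt)$,*
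$$E_0\prod_\alpha\Big(\frac{\Psi_\alpha(\pi e^\zeta)}{\Psi_\alpha(\pi)}\Big)^{w_\alpha}\le1-\sum_iC_i\int_{\mathcal T}\mathcal I(v_{it})\,dt+ch^{3/2},$$
*where $c$ depends only on $n$ and the $C_i$.*

*Proof.* The objective in (1) is concave. The support of $\mu$ contains that of every $\mu'\in\mathcal M$, since $-x\log x$ has infinite slope at zero. By first-order optimality, the objective at $\mu'$ is at most
$$\log\Psi(\pi)-\sum_j(1+\rho_j)\mathrm{KL}_j(\mu'\|\mu),$$
where $\mathrm{KL}_j$ is the conditional relative entropy of $\mathcal F_j$ given $\mathcal F_{j-1}$. Add $\mu'(\zeta)$ and maximize over all $\mu'$, one layer at a time. This bounds the logarithm in (a) by $\zeta_0$, where
$$\zeta_{d+1}=\zeta,\qquad\zeta_{j-1}=(1+\rho_j)\log E_\mu\big[e^{\zeta_j/(1+\rho_j)}\,\big|\,\mathcal F_{j-1}\big].$$
Jensen's inequality gives $E_\mu[\zeta|\mathcal F_j]\le\zeta_j\le\log E_\mu[e^\zeta|\mathcal F_j]$. This proves the upper bound in (a). The lower bound follows by taking $\mu'=\mu$.

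In (b), $\zeta$ is $O(h^{1/2})$ in every $L^p(P_0\otimes\mu)$ and has bounded exponential moments. By the Jensen bounds, so does every $\zeta_j$. Taylor's formula, applied to each layer, gives
$$\zeta_0=\mu(\zeta)+\sum_j\frac{\mu((\nabla_j\zeta)^2)}{2(1+\rho_j)}+O(h^{3/2})$$
in every $L^p$. Average over $\alpha$, exponentiate and use the Itô isometry. The claim follows from the identity
$$1=\Big(\sum_\alpha w_\alpha\mu_\alpha(v)\Big)^2+\operatorname{Var}_w(\mu_\alpha(v))+\sum_{\alpha,j}w_\alpha\mu_\alpha((\nabla_jv)^2),$$
which holds for $v=\pm1$. ∎

## III. PROBLEM FORMULATION

The plant is
$$dx=(Ax+Bu)\,dt+D\,dW_0,\qquad y=Hx\in\mathbb R^m,\quad x\in\mathbb R^n.$$
We assume throughout that $(A,B,H)$ is minimal, that $H$ has full row rank, and that the poles $p_1,\dots,p_n$ are simple. The initial state is Gaussian with nonsingular covariance. The matrix $D$ may vanish.

Channel $i$ has a gain $\lambda_i>0$ and a quantizer $\mathcal Q_i$ satisfying
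$$|\mathcal Q_i|\le M_i,\qquad\mathcal Q_i(s)=M_i\operatorname{sgn}s\quad\text{for }|s|>s_i.$$
This covers the uniform quantizers of [1]. For one bit, $s_i=0$.

The bandwidth filter is $f_i(s)=g_i(s/\omega)$, initially at rest. Here $g_i$ is stable, proper and rational, with $g_i(0)=\|g_i\|_\infty=1$, and it may have NMP zeros. Unlimited bandwidth means $g_i\equiv1$. The received signal, divided by the noise level $\sigma_i$, is
$$dY_i=\sqrt{2C_i}\,\tilde v_i\,dt+dW_i,\qquad\tilde v_i=\frac{f_i*\mathcal Q_i(\lambda_iy_i)}{M_i},\qquad C_i=\frac{M_i^2}{2\sigma_i^2}.$$

The Brownian motions $W_0,\dots,W_m$, the initial state and the reference $r$ are independent, and $\sup_tE|r(t)|^2<\infty$. A two-degree-of-freedom controller is any causal, possibly randomized, map from $(r,Y)$ to a locally integrable input $u$. It includes the decoder. Since $\tilde v$ is bounded, Girsanov's theorem defines the closed loop from $P_0$. The tracking limitation is
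$$J^*=\inf\ \limsup_{t\to\infty}\frac1t\int_0^tE|y-r|^2\,ds.$$

The direction of $p_j$ is the image under $H$ of its eigenvector. Let $N_i$ be the set of $j$ for which this direction has a nonzero $i$th entry. For nonempty $S\subset\{1,\dots,n\}$ put $C(S)=\sum_{i:N_i\cap S\ne\emptyset}C_i$, and define
$$\boxed{\ \Gamma=2\max_{S\ne\emptyset}\Big\{\frac1{|S|}\sum_{j\in S}\operatorname{Re}p_j-\frac{C(S)}{|S|+2}\Big\}.\ }\tag{2}$$

We use real modal coordinates. Thus $A$ is $\operatorname{diag}(\operatorname{Re}p_j)$ plus a commuting skew-symmetric matrix. Put $a_j=\operatorname{Re}p_j-\Gamma/2$ and $\bar a=\max_j|a_j|$, and define
$$\xi_{it}(x)=e^{-\Gamma t/2}(He^{At}x)_i,\qquad|x|_t=\max_je^{a_jt}|x_j|,\qquad|x|_{it}=\max_{j\in N_i}e^{a_jt}|x_j|.$$

**Lemma 3.** *(a) There is $K_0\ge1$ with $|\xi_{it}(x)|\le K_0|x|_{it}$. In every unit time interval, and for all $x$ and $s>0$,*
$$\big|\{t:|\xi_{it}(x)|<s|x|_{it}\}\big|\le cs^{1/n}.$$

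*(b) If $\rho_j\ge0$ and $\sum_j\rho_j=2$, then*
$$\sum_j\rho_ja_j\le\sum_iC_i\,\phi\big(\max_{j\in N_i}\rho_j\big).$$
*In particular, $a_j\le C(\{j\})/3$.*

*Proof.* The poles are simple, so the supremum of $|\xi_{it}(x)|$ over a unit interval is uniformly comparable to $|x|_{it}$ on that interval. Lemma 1 gives (a).

For (b), write $\rho=\sum_k\alpha_k(2/k)\mathbf 1_{S_k}$, where $S_k$ indexes the $k$ largest entries and $\alpha$ is a probability vector. By (2), $(2/k)\sum_{j\in S_k}a_j\le\phi(2/k)C(S_k)$. Since the $S_k$ are nested,
$$\max_{j\in N_i}\rho_j=\sum_k\alpha_k(2/k)\mathbf 1\{S_k\cap N_i\ne\emptyset\}.$$
Concavity of $\phi$ finishes the proof. ∎

## IV. TRACKING PERFORMANCE LIMITATIONS OF NCSs

### A. SISO NCSs with a Finite-Range Quantizer

**Theorem 1.** *Let $m=1$, and order the unstable poles by decreasing real part. Put*
$$C^*=\max_k\Big(1+\frac2k\Big)\sum_{j\le k}\operatorname{Re}p_j.$$
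*If $C_1<C^*$, then $J^*=\infty$. If $C_1>C^*$ and the bandwidth is unlimited or sufficiently large, then $J^*<\infty$.*

This is the case $m=1$ of Corollary 1 below.

*Remark 1.* One real unstable pole has the threshold $M^2/\sigma^2=6p$. This is three times the average-power threshold for a minimum phase plant [2].

### B. MIMO NCSs with Finite-Range Quantizers

**Theorem 2.** *Under the assumptions of Section III, the following hold.*

*(a) For every bandwidth and every controller,*
$$\liminf_{t\to\infty}\frac1t\log\int_{t-1}^tE|y-r|^2\,ds\ge\Gamma.$$
*This remains true if each $\mathcal Q_i(\lambda_iy_i)$ is replaced by any causal function of $(y_i,Y)$ bounded by $M_i$.*

*(b) Let $\Gamma'>\Gamma$ and $\beta=\|D\|+\max_is_i/\lambda_i$. There are $\omega_0$ and $K_*$, independent of $\beta$, with the following property. If the bandwidth is unlimited or $\omega\ge\omega_0$, some controller achieves*
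$$E|x(t)|^2\le K_*\big(e^{\Gamma't}+\beta^2e^{\max(\Gamma',0)t}\big),\qquad t\ge0,$$
*with the given memoryless quantizers.*

*Proof of (a).* Fix $S$, let $k=|S|$, and let $X$ consist of the coordinates of $x(0)$ in $S$. Factor the Girsanov density on $[0,t]$ as $L_SL'$, where $L_S$ collects the channels with $N_i\cap S\ne\emptyset$.

With $Y$ and the other primitive variables fixed, neither $u$ nor $L'$ depends on $X$. Under $P'=L'P_0$, the conditional law of $X$ given those variables is therefore Gaussian, with a fixed nonsingular covariance.

Let $\mathcal E=\int_{t-1}^t|y-r|^2ds$. When finite, it is a quadratic function of $X$. Let $X^*$ be its minimizer. Observability and the arithmetic-geometric mean inequality give
$$\mathcal E\ge c\,e^{2\bar pt}\prod_{j\in S}|X_j-X_j^*|^{2/k},\qquad\bar p=\frac1k\sum_{j\in S}\operatorname{Re}p_j.$$
Fix $0<b<k/(k+2)$. Then $E'\mathcal E^{-b/(1-b)}=O(e^{-2\bar ptb/(1-b)})$.

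Since $\int_0^t\tilde v_i^2\le t$, the variable $L_S^bL'$ is at least $e^{-b(1-b)C(S)t}$ times a stochastic exponential of mean one. Hölder's inequality yields
$$e^{-b(1-b)C(S)t}\le E'L_S^b\le(E\mathcal E)^b\big(E'\mathcal E^{-b/(1-b)}\big)^{1-b}.$$
The exponent of $E\mathcal E$ is thus at least $2\bar p-(1-b)C(S)$. Let $b\uparrow k/(k+2)$. ∎

Part (b) is proved in Subsections C and D.

**Corollary 1** (channel allocation). *Suppose that*
$$C(S)>\Big(1+\frac2{|S|}\Big)\sum_{j\in S}\operatorname{Re}p_j\tag{3}$$
*for every nonempty set $S$ of unstable poles. Then $J^*<\infty$ for unlimited or sufficiently large bandwidth. If one inequality is strictly reversed, then $J^*=\infty$ for every bandwidth.*

*Proof.* The quantity $|S|C(S)/(|S|+2)$ is positive and increases with $S$. Adding poles with nonpositive real part therefore preserves (3), so (3) is equivalent to $\Gamma<0$. A strictly reversed inequality gives $\Gamma>0$. Apply Theorem 2. ∎

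**Corollary 2.** *With one-bit quantizers, unlimited bandwidth, $D=0$ and $r=0$,*
$$\inf\ \limsup_{t\to\infty}\frac1t\log E|y(t)|^2=\Gamma.$$

*Proof.* Here $\beta=0$, so the two parts of Theorem 2 match. ∎

### C. Estimation by Threshold Queries

By shifting the plant output, the controller can ask sensor $i$ whether $\xi_{it}(x)$ exceeds a chosen threshold. We first solve this query problem.

Let $1/\epsilon\ge100$ and $T$ be integers. Divide $[0,T]$ into *steps* of length $h=\epsilon^2$, and divide each step into *ticks* of length $\delta$. The first fraction $\epsilon$ of each tick is idle, and the rest is active.

At the start of each step, a *policy* uses past data to choose base thresholds for that step, constant on ticks. It adds one fresh dither, uniform on $[-\varsigma,\varsigma]$ with $\varsigma=e^{-T^2}$, to obtain the thresholds $\theta_i(t)$. Put $v_{it}(x)=\operatorname{sgn}(\xi_{it}(x)-\theta_i(t))$. The unnormalized posterior is $\pi_t=L_t\pi_0$, where
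$$L_t(x)=\exp\sum_i\int_{[0,t],\,\mathrm{active}}\big(\sqrt{2C_i}\,v_{is}(x)\,dY_i-C_i\,ds\big).$$

**Lemma 4.** *For every such $\epsilon$ there are arbitrarily large $T$ for which the following holds for all sufficiently small $\delta$. Let $\pi_0$ be finitely supported in $\{|x|_0\le e^{nT^2}\}$, with $\pi_0(\{0\})\ge1$, and put $\mathsf m=\int(1+|x|_0)^3d\pi_0$. Some policy satisfies*
$$E_0\Big[\pi_T(\mathbb R^n)^{1/3}\min_z\Big(\int(1+|x-z|_T)^3d\pi_T\Big)^{2/3}\Big]\le e^{c\epsilon T}\mathsf m.\tag{4}$$
*Moreover, $E_0|\theta_i(t)|\le e^{cT}\mathsf m$, and $|\theta_i(t)|\le K_T$ with $K_T$ independent of $\pi_0$ and $\delta$.*

The proof uses a potential with two parts. One measures the sizes of boxes covering the posterior. The other measures their distance from a common ball. We show that one threshold per sensor can offset the growth of both parts at once.

*Proof.* Fix an integer $\bar k\ge1+4\bar a/\epsilon$ and put $\nu=(\bar k+2\bar a+1)^2/\epsilon$. The horizon consists of a fixed number $n_s\ge(2\bar a+1+2\nu\log n)/\epsilon$ of *slots* of length $\tau$. Each slot consists of *blocks* of integer length $\tau_1$.

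Three constants are chosen below in this order: $\kappa$ large, $\tau_1$ large and $\gamma$ small. Finally $\tau\to\infty$. The letter $K$ denotes constants that may depend on these choices, but not on $\tau$ or $\pi_0$.

**Step 1: the potential.** For $q\in\mathbb R^n$ put
$$\Omega(q)=\Big(\sum_je^{q_j/(\nu\tau)}\Big)^{2\nu\tau},\qquad\rho(q)=\nabla\log\Omega(q),\qquad\Lambda=e^{(2\bar a+1)\tau}.$$
Then $\Omega(q)\ge e^{2\max_jq_j}$ and $\sum_j\rho_j=2$. By Taylor's formula,
$$\Omega(q+\tau d)\le\Omega(q)e^{\tau\langle\rho(q),d\rangle+\epsilon\tau}\qquad\text{if }\|d\|_\infty\le\bar k+\bar a.\tag{5}$$

At a slot boundary $t$, the support is partitioned into *groups*. Each group has a *shape* $q$ such that $e^{a_jt}x_j$ varies by at most $e^{q_j}$ on it. Write $q(x)$ for the shape of the group containing $x$. For a ball with center $z$ and radius $R\ge1$, put $\Delta(x)=\max(1,|x-z|_t/R)$. Define
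$$V_t=\min_{z,\,R\ge1}\int\big[R^2\Delta(x)^3+\Lambda\Omega(q(x))\Delta(x)\big]\,d\pi_t.\tag{6}$$

The initial groups are the unit cube and the dyadic shells around it. Thus $V_0\le c\Lambda n^{2\nu\tau}\mathsf m\le ce^{\epsilon T}\mathsf m$.

At the minimizing ball, $V_T$ dominates both $R^2\pi_T(\mathbb R^n)$ and $R^{-1}\int\max(R,|x-z|_T)^3d\pi_T$. Hence $cV_T$ dominates the random variable in (4). It remains to show that one slot multiplies the expected potential by at most $e^{c\epsilon\tau}$, while the number of groups stays polynomial in $\tau$.

Shift time and rescale coordinates so that the slot is $[0,\tau]$. The properties in Lemma 3 are unaffected.

**Step 2: cells and terms.** Choose one point in each group. These points and the origin are the *anchors*. For every anchor $o$, cut coordinate $j$ at $o_j$ and at
$$o_j\pm\tau^{-1}e^{-\bar a\tau}(1+1/\tau)^k,\qquad k=0,1,\dots.$$
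The resulting grid divides the groups into polynomially many *cells*. For $x,x'$ in one cell, every anchor $o$, and $0\le t\le\tau$,
$$|x-x'|_{it}\le(1+|x-o|_{it})/\tau,\tag{7}$$
and the same holds for $|\cdot|_t$.

Let $Z$ be a cell of a group with shape $q$. Put $\rho=\rho(q)$ and $I=\{j:\rho_j\ge\epsilon/2\}$. For $k\in\{0,\epsilon,\dots,\bar k\}^I$, extended by zero outside $I$, define $\Psi_{Z,k}$ by (1) as follows.

- The partitions successively reveal $\lfloor\tau x_je^{k_j\tau-q_j}\rfloor$ for $j\in I$, in decreasing order of $\rho_j$, with coefficients $\rho_j$.
- The set $\mathcal M$ consists of the laws under which, for every $j\in I$, each interval of length $e^{q_j-k_j\tau}$ contains $x_j$ with probability at most $\epsilon^2$. If it is empty, this $k$ is omitted.

Each cell contributes the following *terms* $\alpha$, all located at one fixed point $x_\alpha\in Z$.

| Term | Value $m_\alpha(t)$ | $\iota_\alpha$ |
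|---|---|---|
| mass | $\pi_t(Z)$ | 1 |
| size | $\Lambda\Omega(q)\pi_t(Z)$ | 0 |
| entropy, one for each $k$ | $\Lambda\Omega(q)e^{t\langle\rho,a\rangle-\tau\langle\rho,k\rangle}\Psi_{Z,k}(\pi_t)$ | 0 |

Set
$$\ell_\alpha=\log m_\alpha+2\iota_\alpha\log R+(1+2\iota_\alpha)\log\Delta(x_\alpha),\qquad U_t=\min_{z,\,R\ge1}\frac1\gamma\log\sum_\alpha e^{\gamma\ell_\alpha}.$$
We claim that, with suitable new groups at time $\tau$,
$$e^{U_0}\le\tau^KV_0,\qquad V_\tau\le\tau^Ke^{3\epsilon\tau}e^{U_\tau}.\tag{8}$$

For every support point $x$, the squared distance from $z$ to the nearest anchor is at most $2|x-z|_t^2+2\Lambda\Omega(q(x))$. Enlarging the ball to contain an anchor therefore costs only a constant factor, both in (6) and in $\sum_\alpha e^{\ell_\alpha}$. For such a ball, (7) shows that $\Delta$ is constant on each cell up to a fixed factor. Counting mesh intervals gives $\Psi_{Z,k}(\pi)\le9\tau^2e^{\tau\langle\rho,k\rangle}\pi(Z)$. This proves the first inequality in (8).

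For the second, consider pairs $(Z',k)$ with $Z'\subset Z$ such that $x_j$ varies by at most $e^{q_j-k_j\tau}$ on $Z'$. Choose one maximizing
$$\pi_\tau(Z')\,\epsilon^{-2\sum_jk_j/\epsilon}.$$
Make $Z'$ a new group with shape $q'=q+\tau(a-k)$. There are two cases.

- If some $k_j=\bar k$, then $\Omega(q')\le e^{\epsilon\tau}\Omega(q)$ by (5).
- Otherwise, maximality shows that the normalized restriction of $\pi_\tau$ to $Z'$ is feasible for $k+\epsilon\mathbf 1_I$. Hence $\pi_\tau(Z')\le\Psi_{Z,k+\epsilon\mathbf 1_I}(\pi_\tau)$.

In both cases, $\Lambda\Omega(q')\pi_\tau(Z')\le e^{3\epsilon\tau}m_\alpha(\tau)$ for a size or entropy term of $Z$. Comparison with $(Z,0)$ shows that $Z'$ carries at least a fraction $\epsilon^{2n\bar k/\epsilon}$ of the mass.

Repeat this on the remainder. After $K\tau$ repetitions, at most a fraction $e^{-2\bar a\tau}$ remains. Give it the shape $q+\tau a$, so that the size term covers it. This proves (8), and the number of groups is again polynomial.

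**Step 3: moving the ball.** At the start of a block, let $(z^0,R^0)$ attain $U$. Let $w_\alpha\propto e^{\gamma\ell_\alpha}$ be the corresponding probability weights, and keep them fixed throughout the block. Put $l=\sum_\alpha w_\alpha\iota_\alpha$. The right derivative in $\log R$ is nonnegative at the minimum, so initially
$$\sum_{\alpha:\,|x_\alpha-z|_t>R}w_\alpha(1+2\iota_\alpha)\le2l.\tag{9}$$

During the block, let $R$ be the least number at least $R^0$ that satisfies (9). By convexity in $\log R$, it minimizes
$$\Xi=\sum_\alpha w_\alpha(\ell_\alpha-\log m_\alpha)$$
over $R\ge R^0$.

Let $\bar x$ be a coordinatewise $w$-median of the points $x_\alpha$. Starting from $z=z^0$, reset $z_j$ to $\bar x_j$ whenever $0<e^{a_jt}|z_j-\bar x_j|\le\kappa R$. There are at most $n$ resets. Each multiplies $R$ by at most $1+\kappa$ and raises $\Xi$ by at most $3\log(1+\kappa)$. Between resets, $\log R$ is $\bar a$-Lipschitz. Thus
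$$R^0\le R\le KR^0,\qquad|z-z^0|_t\le KR^0,\tag{10}$$
where $K$ does not depend on $\gamma$.

By (9), the weight outside the ball is at most twice the weight of the mass terms inside it. The ball therefore has weight at least $\max(1/3,1-2l)$, and its mass terms have weight at least $l/3$.

Suppose that $l>\epsilon$. For a cell located in the ball, (10) bounds the ratio of its mass weight to its size weight by $(KR^2/(\Lambda\Omega(q)))^\gamma$. For some such cell this ratio is at least $\epsilon/3$, so $\Lambda\Omega(q)\le KR^2$. Its group has squared diameter at most $e^{2\bar a\tau}\Omega(q)\le R^2$ for large $\tau$. Some anchor is then within $2R$ of $z$, and (7) gives
$$|x-x_\alpha|_{it}\le(3R+|x_\alpha-z|_{it})/\tau\quad\text{on the cell of every term }\alpha.\tag{11}$$

Between resets, $\Xi$ is piecewise affine in time. Let $j(\alpha)$ be a coordinate attaining $|x_\alpha-z|_t$. Then $\dot\Xi=\sum_\alpha w'_\alpha a_{j(\alpha)}$, where
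$$0\le w'_\alpha\le w_\alpha(1+2\iota_\alpha)\mathbf 1\{|x_\alpha-z|_t\ge R\},\qquad\sum_\alpha w'_\alpha\le2l.$$
Indeed, terms outside the ball receive their full coefficient. If $R>R^0$, the rest of $2l$ is assigned to terms on the boundary, which is possible because $R$ is least.

Let $O_i=\{\alpha:|x_\alpha-z|_{it}\ge R\}$. Put $\phi_{\alpha i}=\phi(\max_{j\in N_i}\rho_j)$ for entropy terms, and $\phi_{\alpha i}=0$ otherwise. By Lemma 3(b), $\Xi$ and the weighted exponents $t\langle\rho,a\rangle$ together grow at rate at most $\sum_iC_i\mathcal D_i$, where
$$\mathcal D_i=\frac13\min\Big\{2l,\sum_{\alpha\in O_i}w_\alpha(1+2\iota_\alpha)\Big\}+\sum_\alpha w_\alpha\phi_{\alpha i}.$$
This is the demand on sensor $i$. Since $\phi_{\alpha i}\le\frac23(1-\iota_\alpha)$,
$$\mathcal D_i\le\frac23,\qquad\mathcal D_i\le w(O_i)+\sum_{\alpha\notin O_i}w_\alpha\phi_{\alpha i}.\tag{12}$$

**Step 4: meeting the demand.** Fix a step and a sensor $i$. Form $\mathcal I$ from $w$ and the maximizers $\mu_\alpha$ at the start of the step. For a base threshold $\theta$, the dither average of the query is the ramp
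$$v^\theta_t(x)=\max\{-1,\min\{1,(\xi_{it}(x)-\theta)/\varsigma\}\}.$$
We show that
$$\int_{\rm step}\sup_\theta\mathcal I(v_t^\theta)\,dt\ge\int_{\rm step}\mathcal D_i\,dt-c\epsilon h,\tag{13}$$
using only thresholds with $|\theta|\le c(|z|_t+R)$. Say that $\theta$ *cuts* a set if the ramp is neither identically $1$ nor identically $-1$ on it. A term is cut when its cell is.

*The entropy terms.* Consider one with $\rho^*=\max_{j\in N_i}\rho_j\ge\epsilon$. The coordinates in $I^*=\{j:\rho_j\ge(1-\epsilon)\rho^*\}\subset I$ generate one of its partitions, say $\mathcal F^*$. Put
$$b_t=\max_{j\in N_i\cap I^*}e^{q_j-k_j\tau+a_jt}.$$
For $j\in N_i\setminus I^*$ we have $q_j\le\max_{N_i}q-\epsilon\nu\tau$. By the choice of $\nu$, every part of $\mathcal F^*$ thus has $|\cdot|_{it}$-diameter at most $b_t/\tau$. Also $\varsigma\le b_t/\tau$, because all shapes are at least $-KT$.

Two independent samples from $\mu_\alpha$ are at $|\cdot|_{it}$-distance at least $b_t/2$ with probability at least $1-\epsilon^2$. If both lie in cut parts, their $\xi_{it}$-values differ by at most $cb_t/\tau$. By Lemma 3(a), the square of the cut mass, maximized over $\theta$, has step average at most $\epsilon^2+o(1)$ as $\tau\to\infty$.

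The layers up to $\mathcal F^*$ have $\phi(\rho_j)\ge\phi_{\alpha i}-2\epsilon$. Entropy terms with $\rho^*<\epsilon$ have $\phi_{\alpha i}<\epsilon$. Writing $\bar v_\alpha=\mu_\alpha(v_t^\theta)$, we conclude that
$$\mathcal I(v_t^\theta)\ge\operatorname{Var}_w(\bar v_\alpha)+\sum_\alpha w_\alpha\phi_{\alpha i}(1-\bar v_\alpha^2)-\mathrm{err}_t.\tag{14}$$
Here $\mathrm{err}_t\ge0$ does not depend on $\theta$ and has step average at most $c\epsilon$.

*Regular times.* Write $\xi=\xi_{it}$. Call $t$ regular if the following conditions hold.

- **(R1)** The terms with $|\xi(x_\alpha-z)|<\tau^{-1/10}|x_\alpha-z|_{it}$ have weight at most $\epsilon$.
- **(R2)** The pairs with $|\xi(x_\alpha-x_{\alpha'})|<\tau^{-1/8}|x_\alpha-x_{\alpha'}|_{it}$ have product weight at most $\epsilon$.
- **(R3)** $|\xi(\bar x-z)|\ge(3K_0/\kappa)|\bar x-z|_{it}$.

The center takes at most $n+1$ values. By Lemma 3(a) and Markov's inequality, the irregular times in a step have measure at most $c\kappa^{-1/n}+o(1)$. Choose $\kappa$ so that this is at most $\epsilon h$ for large $\tau$. It now suffices to make the first two summands in (14) total at least $\mathcal D_i-c\epsilon$ at each regular time.

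Call $\theta$ *balanced* if $\sum_\alpha w_\alpha\bar v_\alpha=0$. Such a threshold exists by continuity. At a balanced threshold, an uncut term contributes $w_\alpha$ to these summands, and every term contributes at least $w_\alpha\phi_{\alpha i}$.

If $l\le\epsilon$, a balanced threshold therefore suffices. The ball then has weight above $1/2$, so (7) with $o=0$ gives the required bound on $|\theta|$.

Assume from now on that $l>\epsilon$, so that (11) holds. Consider thresholds within $3K_0R$ of $\xi(z)$. A cut term with $|x_\alpha-z|_{it}>\sqrt\tau R$ is counted in (R1). Any other term is cut only by thresholds in an interval of length $cR/\sqrt\tau$. Hence every subinterval of length $\tau^{-1/4}R$ contains a *clean* threshold, meaning one that cuts weight at most $2\epsilon$.

Let $y^*$ be a $w$-median of the numbers $\xi(x_\alpha)$. Let $w^*$ be the weight of the terms with $|\xi(x_\alpha)-y^*|\le\tau^{-1/4}R$.

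*Case 1: $|y^*-\xi(z)|>2K_0R$.* Choose a clean threshold between the projection of the ball and $y^*$. Each side has weight at least $1/3$. Thus $\operatorname{Var}_w(\bar v_\alpha)\ge8/9-c\epsilon$, which suffices by (12).

*Case 2: $|y^*-\xi(z)|\le2K_0R$ and $w^*\le0.55$.* Choose a clean threshold on each side of $y^*$, within $\tau^{-1/4}R$ of it. The two outer weights are at most $1/2$ each and sum to at least $0.45$. One of these thresholds gives $\operatorname{Var}_w(\bar v_\alpha)\ge1-0.55^2-c\epsilon$. This suffices because $1-0.55^2>2/3$.

*Case 3: $|y^*-\xi(z)|\le2K_0R$ and $w^*>0.55$.* By (R2), weight above $1/2$ lies within $|\cdot|_{it}$-distance $2\tau^{-1/8}R$ of one of the terms counted in $w^*$. The coordinatewise median $\bar x$ lies within that distance too. Hence $|\xi(\bar x-z)|\le3K_0R$, and (R3) gives $|\bar x-z|_{it}\le\kappa R$.

The reset rule now forces $z_j=\bar x_j$ for all $j\in N_i$. By (11), a balanced threshold lies within $c\tau^{-1/8}R$ of $\xi(z)$. Every term of $O_i$ that it cuts is therefore counted in (R1). The two summands total at least
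$$w(O_i)-\epsilon+\sum_{\alpha\notin O_i}w_\alpha\phi_{\alpha i},$$
which suffices by (12). This proves (13).

**Step 5: conclusion.** On each tick, choose the base threshold that maximizes $\mathcal I(v_t^\theta)$ at the tick's left endpoint. Restrict it to $|\theta|\le K(|z^0|+R^0)$, with the norm taken at the block's start. By (10), this range includes the thresholds used in (13). Clipping thresholds far beyond the projected support changes no query, so we may also impose $|\theta|\le K_T$.

The function $t\mapsto\mathcal I(v_t^\theta)$ is $K_T$-Lipschitz, uniformly in $\theta$. For small $\delta$, discretization and idle time therefore cost at most $c\epsilon h$ in (13). By convexity, the dither average of $\mathcal I(v_{it})$ is at least its value on the ramp.

Apply Lemma 2(b) on successive steps and add the growth bound from Step 3. Let $d_\alpha$ be the increment of $\ell_\alpha$ over the block. Conditionally on the start of the block,
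$$E_0\exp\sum_\alpha w_\alpha d_\alpha\le(1+\kappa)^{3n}e^{c\epsilon\tau_1}.$$
Choose $\tau_1$ with $(1+\kappa)^{3n}\le e^{\epsilon\tau_1}$.

By (10) and Lemma 2(a), the $|d_\alpha|$ have exponential moments bounded independently of $\gamma$ and $\tau$. For $\gamma\le1$,
$$\Big(\sum w_\alpha e^{\gamma d_\alpha}\Big)^{1/\gamma}\le e^{\sum w_\alpha d_\alpha}+\gamma\Big(\sum w_\alpha e^{2|d_\alpha|}\Big)\Big(\sum w_\alpha e^{d_\alpha}\Big).$$
The left side bounds the factor by which $e^U$ changes over the block. For small $\gamma$, its expectation is at most $e^{c\epsilon\tau_1}$. Together with (8), this proves the slot estimate and hence (4).

Finally, return to the original time axis. The mass term of the origin's cell gives $(|z^0|+R^0)^2\le ce^U/\pi_t(\{0\})$ at each block start. We have $E_0e^U\le e^{cT}\mathsf m$ and $E_0[1/\pi_t(\{0\})]\le e^{cT}$. Cauchy–Schwarz gives the bound on $E_0|\theta_i|$. All choices above are finite-dimensional and can be made measurably. ∎

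### D. Construction of the Controller

*Proof of Theorem 2(b).* Take $T$ from Lemma 4 and work in periods of length $T$. The controller ignores $r$ and the data received during idle times. Let $\mathcal G_k$ be its information at time $kT$.

Let $x^f$ be the state that would result from zero input, so that $x-x^f$ is known to the controller. Define
$$\Phi_k=\min_zE\big[|x^f(kT)-z|^3\,\big|\,\mathcal G_k\big]^{2/3},$$
and let $z_k$ be the minimizer. For a large constant $K_1$ put
$$R_k=\Phi_k^{1/2}+K_1\beta,\qquad X=(x^f(kT)-z_k)/R_k.$$
Condition on $\mathcal G_k$ and measure time from $kT$. Then $E|X|^3\le1$.

**Reduction to finite support.** List $0$ and the positive numbers among the $\log|X_j|$ in increasing order. Shorten every gap larger than $T^2$ to $T^2$. Keep all signs, and keep the coordinates with $|X_j|\le1$. This gives a vector $X''$ with $X_j=\chi_jX''_j$, $\chi_j\ge1$ and $|X''|_0\le e^{nT^2}$. Moreover,
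$$\chi_j>1\Rightarrow|X''_j|\ge e^{T^2},\qquad\chi_{j'}<\chi_j\Rightarrow|X''_{j'}|\le e^{-T^2}|X''_j|.\tag{15}$$
Round $X''$ toward zero to $X'\in\delta\mathbb Z^n$, and put $\chi=\max_j\chi_j$. Let $\pi_0$ be the measure $E[\chi^3;X'\in\cdot\,]$ plus a unit mass at the origin. Then $\mathsf m\le c$. Use the policy of Lemma 4 for this $\pi_0$.

**Realizing the queries.** The known vector $\hat x=x-x^f+e^{At}z_k$ obeys $\dot{\hat x}=A\hat x+Bu$. In each idle interval, use the minimum-energy input to steer it to $-R_ke^{\Gamma t/2}H^\dagger\theta$, where $H^\dagger$ is a right inverse of $H$. In each active interval, set $u=0$.

Let $d^*$ be the maximum norm of the response to the disturbance entering during this period. It is independent of the past. Put
$$\eta=K_T\big(\delta+(d^*+\beta)/R_k\big),$$
where $K_T$ is large enough and independent of $\delta$ and $K_1$. After division by $R_ke^{\Gamma t/2}$, this bounds the combined effect of rounding, motion within an active interval, disturbance and the unsaturated range of the quantizer. Also $E\eta\to0$ as $\delta\to0$ and $K_1\to\infty$.

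Fix an active time $t$. We check when quantizer $i$ outputs $M_iv_{it}(X')$ throughout the current active interval.

- Suppose that $\chi_j=1$ on $N_i$. Then it does so unless $|\xi_{it}(X')-\theta_i|\le\eta$. Because of the dither, this has $P_0$-probability at most $\eta/\varsigma$.
- Otherwise, divide the output by $\max_{N_i}\chi_j$ and use (15). The quantizer gives the required value unless
$$|\xi_{it}(X')|\le|\theta_i|+\eta+e^{cT-T^2}|X'|_{it}.$$
Here $|X'|_{it}\ge e^{T^2-cT}$ and $P_0(|\theta_i|>e^{T^2/2})\le e^{cT-T^2/2}$. If $\eta\le1$, Lemma 3(a) bounds the expected duration of this event by $e^{cT-T^2/(2n)}$.

The filter transients at the starts of active intervals have total energy tending to zero as $\omega\to\infty$, uniformly over bounded past inputs. They are absent for unlimited bandwidth. Thus, for fixed $X$, disturbance and initial filter state,
$$\varepsilon_*:=E_0\sum_i\int_{\rm active}|\tilde v_i-v_{it}(X')|^2dt\le e^{cT-T^2/(2n)}+cT\eta/\varsigma+o_\omega(1).$$

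**Comparing the posteriors.** Let $L$ be the true likelihood of the retained data, given these hidden variables. Every fixed positive or negative moment of $L$ and $L_T(x)$ is at most $e^{cT}$. The inequality $|a-b|\le(a+b)|\log(a/b)|$ and the Burkholder inequality give
$$\|L-L_T(X')\|_{L^2(P_0)}\le e^{cT}\varepsilon_*^{1/4}.$$
Take $T$ large, then $\delta$ small and $K_1$ large, and finally $\omega$ large. The right side, averaged over the disturbance, is then at most $e^{-T^{3/2}}$.

Write $\langle\cdot\rangle$ for integration over the hidden variables, and put
$$\mathcal Z=\big\langle(1+|X|)^3|L-L_T(X')|\big\rangle+\big\langle\chi^3\mathbf 1_{\chi>1}L_T(X')\big\rangle.$$
Since $\chi\le e^{-T^2}|X|$ when $\chi>1$, we have $\|\mathcal Z\|_{L^2(P_0)}\le ce^{-T^{3/2}}$.

Let $z$ attain the minimum in (4). The mass at the origin gives $|z|_T^3\le\int(1+|x|_T)^3d\pi_T/L_T(0)$. Every fixed moment of $|z|_T$ is therefore at most $e^{cT}$. For small $\delta$,
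$$|X-z|_T\le\chi(1+|X'-z|_T)+(\chi-1)|z|_T.$$
It follows that
$$\langle L\rangle\le\pi_T(\mathbb R^n)+\mathcal Z,$$
$$\big\langle|X-z|_T^3L\big\rangle\le c\int(1+|x-z|_T)^3d\pi_T+e^{cT}(1+|z|_T)^3\mathcal Z.$$
Bayes' formula, Hölder's inequality and (4) now yield
$$E\Big[E\big[|X-z|_T^3\,\big|\,\mathcal G_{k+1}\big]^{2/3}\,\Big|\,\mathcal G_k\Big]=E_0\Big[\langle L\rangle^{1/3}\big\langle|X-z|_T^3L\big\rangle^{2/3}\Big]\le ce^{c\epsilon T}.$$

**Closing the loop.** We have $|e^{AT}x|\le\sqrt n\,e^{\Gamma T/2}|x|_T$. The conditional Minkowski and Jensen inequalities therefore give
$$E\Phi_{k+1}\le ce^{(\Gamma+c\epsilon)T}E\Phi_k+K'\beta^2,$$
with $K'$ independent of $k$ and $\beta$. Choose $\epsilon$ small and $T$ large enough that the coefficient is less than $e^{\Gamma'T}$. Then $ER_k^2$ satisfies the bound in (b) at $t=kT$.

Within period $k$, the error $x-\hat x$ and all steering targets have second moments bounded by a constant times $ER_k^2$. The jump of $\hat x$ at the start of the period is $z_k-e^{AT}z_{k-1}$. Its second moment is bounded by a constant times $ER_k^2+ER_{k-1}^2$. Steering trajectories depend linearly on their endpoints. The bound in (b) therefore holds at all times. ∎

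*Remark 2.* The converse allows each sensor unlimited memory and feedback of all channel outputs, while the construction uses neither. In the wideband setting, these resources do not enlarge the region (3).

*Remark 3.* Zeros do not enter (2), because the controller only needs to reposition its known state between queries. They can still affect the finite value of $J^*$. The construction uses large, rapidly varying inputs, and its constants are not intended for practical design.

## V. NUMERICAL STUDIES

The following values are evaluations of (2) and (3), not simulations.

First take the plant used in [1],
$$G(s)=\frac{s-k}{(s+1)(s-p)},\qquad p=2,\quad k=3.$$
A linear time-invariant loop without quantization needs an average signal-to-noise ratio above $2p((p+k)/(p-k))^2=100$ [2]. The wideband threshold of Theorem 1 is $M^2/\sigma^2=12$, even for one bit. Below it, the error is infinite for every gain and every number of bits. In the setting of Corollary 2, the optimal exponent is
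$$\Gamma=\max\{4-2C_1/3,\ 1-C_1/2\}.$$
The stable pole thus affects the convergence rate once $C_1>18$.

Next take $A=\operatorname{diag}(1,3,5)$, $B=I$, $y_1=x_1+x_3$ and $y_2=x_2+x_3$. Condition (3) reduces to
$$C_1>3,\qquad C_2>9,\qquad C_1+C_2>16.$$
The last inequality comes from the poles $3$ and $5$ together. The fastest pole alone gives only $15$, and so does the set of all three poles. Neither the largest pole nor the total instability determines the allocation.

## VI. CONCLUSIONS

For minimal MIMO plants with simple poles and independent outputs, the inequalities (3) determine when memoryless finite-range quantizers and wideband Gaussian channels permit a finite mean-square tracking error, apart from the boundary case $\Gamma=0$. The pole directions decide which channels serve a set $S$ of poles. Rare noise events add the factor $1+2/|S|$ to the capacity that this set requires.

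The finite value of $J^*$, the case of repeated poles, and the exact threshold at a fixed narrow bandwidth are not determined here.
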